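# A Trust Region Method for Bi-Lipschitz Equations That Needs Smoothness Only in the Skew Part of the Jacobian

Claude

*Autonomous unpublished manuscript*

Abstract—**Complexity bounds for Newton-type methods on general nonlinear equations depend on the smoothness of the Jacobian $J$. We show that for bi-Lipschitz systems only $J^T-J$ has to be Lipschitz. The symmetric part may be merely bounded and measurable, and no monotonicity is needed. Given the two bi-Lipschitz constants, a deterministic trust region method converges linearly from function values alone. Its cost is polynomial in the dimension, the condition number and the scaled Lipschitz constant of $J^T-J$. Broyden steps make it superlinear when $J$ is Lipschitz near the root. The proof rests on a transposition theorem: a bi-Lipschitz map of $R^n$ with constant $J^T-J$ stays bi-Lipschitz when its Jacobian is transposed. For continuously differentiable $f$ and closed proper convex $\varphi$, we deduce that every strongly regular solution of $0\in f+\partial\varphi$ is reached from nearby points by an explicit, linearly convergent iteration. We also prove that strong regularity of $A+\partial\varphi$ is preserved when $A$ is transposed.**

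Index Terms—**nonlinear equations, trust region, derivative-free method, evaluation complexity, strong regularity.**

## I. Introduction

We study the system

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open convex set $\Omega\subseteq R^n$ into $R^n$ and is bi-Lipschitz:

$$\mu\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|. \tag{1.2}$$

Here $\mu>0$, and $\|\cdot\|$ is the Euclidean norm or the spectral norm. We write $\kappa=M/\mu$ and $F_k=F(x_k)$. Open and closed balls are denoted by $\mathbb B(x,r)$ and $\bar{\mathbb B}(x,r)$. The Jacobian $J(x)$ exists almost everywhere. By Hadamard's theorem, (1.2) holds on $R^n$ for every $C^1$ map with $\|J\|\le M$ and $\|J^{-1}\|\le1/\mu$.

Zeng and Fu [22] solve (1.1) by minimizing $\|F_k+B_kd\|$ over a trust region, with the Broyden update

$$B_{k+1}=B_k+\frac{(F_{k+1}-F_k-B_kd_k)d_k^T}{d_k^Td_k}. \tag{1.3}$$

Their analysis assumes that $\|(J(x_k)-B_k)^TF_k\|=O(\|d_k\|)$. They also observe that most derivative-free methods are restricted to symmetric systems. Both points reflect one obstacle: the gradient of $\frac12\|F\|^2$ is $J^TF$, while differences of $F$ give products with $J$. When $J$ is symmetric, Li and Fukushima [9] use

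$$J(x)^TF(x)\approx\frac{F(x+tF(x))-F(x)}{t},\qquad t\to0. \tag{1.4}$$

For nonsymmetric systems, globally convergent Broyden methods are given in [10, 11] under smoothness assumptions on the whole Jacobian. If $J$ has Lipschitz constant $L_J$, the Gauss–Newton method of Nesterov [13] reaches its region of fast convergence after $O(1+L_J\|F_0\|/\mu^2)$ Jacobian evaluations. Yudin and Gasnikov [21] prove a matching lower bound for Gauss–Newton-type methods on underdetermined systems.

When $J$ is discontinuous, these bounds do not apply. The nonsmooth Newton method [16] needs semismoothness and nonsingular generalized Jacobians, and Newton's method can fail locally under (1.2) alone [8]. Josephy's method [6] handles strongly regular variational inequalities, but each step requires the solution of another, possibly nonmonotone, variational inequality.

Our aim is to remove all smoothness assumptions on the symmetric part of $J$. Besides (1.2), we assume only that

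$$J(x)^T-J(x)=K(x)\ \text{ a.e.},\qquad \|K(x)-K(y)\|\le L\|x-y\|. \tag{1.5}$$

The matrix $K$ need not be small. Condition (1.5) holds for the sum of any map with Lipschitz Jacobian and any Lipschitz gradient, such as a projection onto a closed convex set. Put $h=L\|F_0\|/\mu^2$. We prove three main results.

1. If $\mu$ and $M$ are known and $\Omega$ contains $\mathbb B(x_0,32\|F_0\|/\mu)$, then a residual of at most $\varepsilon$ is reached with
$$O\big((\kappa^2+n^3\kappa)(1+h)+\kappa^2\log(\|F_0\|/\varepsilon)\big) \tag{1.6}$$
evaluations of $F$ (Theorem 3.3).
2. If $\Omega=R^n$ and $K$ is constant, then $F(x)+Kx$, whose Jacobian is $J^T$, also satisfies (1.2). A local version allows $K$ to vary (Theorem 3.1).
3. Strongly regular variational inequalities with $C^1$ data over arbitrary closed convex sets are solved locally, at a linear rate, by an explicit iteration. A global bound holds under global regularity and smoothness assumptions (Theorems 4.1 and 4.2).

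Several ingredients have earlier sources. Our search direction extends (1.4), with an increment that stays proportional to the residual. Our merit function is akin to the D-gap function [14, 20], and the path length estimate follows Polyak [15]. Katriel [7] derived injectivity from the absence of critical points by a mountain pass argument. For $C^1$ maps the second result follows from Hadamard's theorem, and for polyhedral normal maps its analogue follows from Robinson's determinant criterion [18]. To our knowledge it is new for general Lipschitz maps.

## II. New trust region method

Let $W$ be a skew-symmetric approximation of $K$, let $b$ be a target value, and let $\lambda>0$. To solve $F(z)=b$ we use the inner iteration

$$\begin{aligned}
v_j&=(\lambda I+\tfrac12W)^{-1}(F(z_j)-b),\\
g_j&=F(z_j+v_j)-F(z_j)+Wv_j,\\
z_{j+1}&=z_j-g_j/\lambda .
\end{aligned}\tag{2.1}$$

Each step costs two evaluations of $F$. If $F$ is affine and $W=K$, then $g_j=J^Tv_j$. In general $g_j$ need not be close to $J(z_j)^Tv_j$.

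A skew-symmetric matrix $W$ is called *admissible for $(a,\Delta)$* if

$$\|W-K(a)\|\le\mu/18+L\Delta. \tag{2.2}$$

Such a matrix can be obtained from the circulation of $F$ around small squares. Let $\eta=\Delta/(2n)$, $q=\lceil18n\kappa\rceil$ and $t_l=(l-\frac12)\eta/q$. Write $F^i$ for the $i$th component of $F$. Set $W_{ii}=0$ and, for $i\ne j$,

$$\begin{aligned}W_{ij}=\frac1{\eta q}\sum_{l=1}^q\big[&F^i(a+t_le_i)-F^i(a+t_le_i+\eta e_j)\\&+F^j(a+t_le_j+\eta e_i)-F^j(a+t_le_j)\big].\end{aligned} \tag{2.3}$$

**Algorithm 1**

**Step 0** Choose $x_0$ and $\varepsilon\ge0$. Set $\lambda=5M$, $N=\lceil160\kappa^2\rceil$, $W_0=0$, $\Delta_0=30\|F_0\|/\mu$ and $k=0$.

**Step 1** If $\|F_k\|\le\varepsilon$, stop.

**Step 2** Set $Pred_k=\mu\Delta_k/30$ and $b=(1-Pred_k/\|F_k\|)F_k$. Perform $N$ steps of (2.1) with $W=W_k$ and $z_0=x_k$. If a point to be evaluated lies outside $\mathbb B(x_k,\Delta_k)$, go to Step 4 at once.

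**Step 3** Set $Ared_k=\|F_k\|-\|F(z_N)\|$. If $Ared_k<\frac12Pred_k$, go to Step 4. Otherwise the iteration is *successful*. Set
$$x_{k+1}=z_N,\qquad\Delta_{k+1}=\min\{2\Delta_k,\,30\|F_{k+1}\|/\mu\},\qquad W_{k+1}=W_k,$$
and go to Step 5.

**Step 4** The iteration is *rejected*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. Compute a matrix $W_{k+1}$ admissible for $(x_{k+1},\Delta_{k+1})$.

**Step 5** Set $k:=k+1$ and go to Step 1.

The algorithm does not use $L$. The radius rule ensures that $Pred_k\le\|F_k\|$.

## III. Convergence analysis

We first establish global convergence and the bound (1.6), and then add Broyden steps. All constants in $O(\cdot)$ complexity bounds are absolute.

### A. Global convergence

**Assumption 3.1** (1) $\Omega$ is open and convex and contains $\mathbb B(x_0,32\|F_0\|/\mu)$, where $F_0\neq0$.

(2) Conditions (1.2) and (1.5) hold on $\Omega$.

For $\Omega=R^n$, this places no restriction on how far $x_0$ is from the root.

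**Lemma 3.1** Let Assumption 3.1 hold and $\mathbb B(a,\Delta)\subseteq\Omega$. Then (2.3) is admissible for $(a,\Delta)$ and uses at most $38n^3\kappa$ evaluations.

**Proof** The matrix is skew-symmetric by construction. Consider the square $a+[0,\eta]e_i+[0,\eta]e_j$, which lies in $\mathbb B(a,\Delta)$. Apply Green's theorem to mollifications of $F$ and pass to the limit, using the continuity of $F$ and $K$. The circulation of $F$ around the square then equals the integral of $K_{ij}$ over it.

The number $\eta^2W_{ij}$ is the composite midpoint rule for this circulation, with error at most $M\eta^2/(4q)$ on each side. Hence

$$|W_{ij}-K_{ij}(a)|\le M/q+\sqrt2L\eta .$$

The spectral norm is at most $n$ times the largest absolute entry, which gives (2.2). The number of evaluations is at most $2n^2q\le38n^3\kappa$. ∎

In the following results, $D$ is an open convex set, $F$ is Lipschitz on $D$, and $W$ is a constant skew-symmetric matrix with

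$$\|J(x)^T-J(x)-W\|\le\delta\quad\text{a.e. in }D. \tag{3.1}$$

We define the *transposed map*

$$G(x)=F(x)+Wx .$$

Thus $\|G'-J^T\|\le\delta$ almost everywhere. Moreover, $G'^T-G'+W=J^T-J-W$. So the pair $(G,-W)$ also satisfies (3.1), and its transposed map is $F$.

**Lemma 3.2** Let $\mathcal I(x,y)=\int_0^1F(x+t(y-x))^T(y-x)\,dt$. Let $x,y:[0,1]\to D$ be Lipschitz curves and put $v=y-x$. Then

$$\begin{aligned}&\mathcal I(x(1),y(1))-\mathcal I(x(0),y(0))\\&\le\int_0^1\Big[(F(y)+\tfrac12Wv)^T\dot y-(F(x)-\tfrac12Wv)^T\dot x+\tfrac\delta2\|v\|(\|\dot x\|+\|\dot y\|)\Big]d\tau .\end{aligned}$$

**Proof** If $F$ is smooth, differentiation and integration by parts give

$$\nabla_y\mathcal I=F(y)+\int_0^1t\,(J^T-J)v\,dt,\qquad \nabla_x\mathcal I=-F(x)+\int_0^1(1-t)(J^T-J)v\,dt,$$

where $J$ is evaluated at $x+tv$. The claim follows from (3.1) and the chain rule.

In general, the convex hull of the two curves is a compact subset of $D$. Near this set the mollifications of $F$ satisfy (3.1) and converge uniformly to $F$. The inequality contains no derivative of $F$, so it passes to the limit. ∎

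The next lemma shows that (2.1) solves $F(z)=b$ provided that the *transposed* map is bounded below on differences.

**Lemma 3.3** Let $F$ and $G$ be $(\lambda/4)$-Lipschitz on $D$, let $0<m\le\lambda/4$, and let (3.1) hold with $\delta\le m/8$. Put $r=\|F(z_0)-b\|$. Suppose that $\bar{\mathbb B}(z_0,6r/m)\subseteq D$ and

$$\|G(x+v)-G(x)\|\ge m\|v\|\quad\text{whenever }\|x-z_0\|\le\frac{5r}m,\ \ \|v\|\le\frac{4r}{3\lambda}. \tag{3.2}$$

Then all points evaluated by (2.1) lie in $\bar{\mathbb B}(z_0,6r/m)$, and

$$4\lambda\|z_{j+1}-z_j\|\le\|F(z_j)-b\|\le\frac43\,r\exp\Big(-\frac{m^2j}{5\lambda^2}\Big),\qquad\sum_{j\ge0}\|z_{j+1}-z_j\|\le\frac{5r}m. \tag{3.3}$$

**Proof** Define

$$v(x)=(\lambda I+\tfrac12W)^{-1}(F(x)-b),\qquad y(x)=x+v(x),\qquad g(x)=G(y(x))-G(x).$$

The matrix $W=G'-J$ is skew-symmetric and has norm at most $\lambda/2$. Therefore

$$(F(x)-b)^Tv(x)=\lambda\|v(x)\|^2,\qquad\lambda\|v(x)\|\le\|F(x)-b\|\le\sqrt{\tfrac{17}{16}}\,\lambda\|v(x)\|. \tag{3.4}$$

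Also $\|(\lambda I+\frac12W)^{-1}\|\le1/\lambda$, so $v(\cdot)$ is $\frac14$-Lipschitz. When $x$ and $y(x)$ lie in $D$, define the merit function

$$P(x)=\int_0^1\big(F(x+tv(x))-b\big)^Tv(x)\,dt-\frac\lambda2\|v(x)\|^2 .$$

By (3.4) and the Lipschitz bound on $F$,

$$\tfrac38\lambda\|v(x)\|^2\le P(x)\le\tfrac58\lambda\|v(x)\|^2. \tag{3.5}$$

Let $\rho_j=(8P(z_j)/(5\lambda))^{1/2}$. Then $\rho_j\le\|v_j\|$ and $\rho_0\le r/\lambda$. We prove by induction that $z_j,\,z_j+v_j\in\bar{\mathbb B}(z_0,6r/m)$ and

$$\sum_{i<j}\|z_{i+1}-z_i\|\le\frac{5\lambda}m(\rho_0-\rho_j). \tag{3.6}$$

This is clear for $j=0$. Assume it for $j$. If $v_j=0$, the iteration is stationary, so suppose that $v_j\neq0$. By (3.6), we have $\|z_j-z_0\|\le5r/m$ and $\rho_j\le\rho_0$. Hence $\|v_j\|\le\sqrt{5/3}\,\rho_0\le4r/(3\lambda)$, and (3.2) gives $\|g_j\|\ge m\|v_j\|$.

Put $s=-g_j/\lambda$, so that $\|s\|\le\|v_j\|/4$. Consider the curves $x(\tau)=z_j+\tau s$ and $y(\tau)=y(x(\tau))$. They satisfy $\|\dot y-s\|\le\|s\|/4$. Both stay within $\frac{21}{16}\|v_j\|\le r/m$ of $z_j$, and hence in $\bar{\mathbb B}(z_0,6r/m)$.

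Apply Lemma 3.2 to $F-b$, and subtract the change of $\frac\lambda2\|v\|^2$, whose derivative is $\lambda v^T(\dot y-\dot x)$. By the definition of $v$, the coefficient of $\dot x$ is

$$-(F(x)-b)+\tfrac12Wv+\lambda v=0,$$

and the coefficient of $\dot y$ is

$$F(y)-b+\tfrac12Wv-\lambda v=F(y)-F(x)+Wv=g(x).$$

Consequently,

$$P(z_{j+1})-P(z_j)\le\int_0^1\Big[g(x(\tau))^T\dot y+\tfrac98\,\delta\,\|v(x(\tau))\|\,\|s\|\Big]d\tau .$$

The Lipschitz bounds and $\delta\|v_j\|\le\|g_j\|/8$ give

$$\|g(x(\tau))-g_j\|\le\tfrac9{16}\tau\|g_j\|,\qquad\delta\|v(x(\tau))\|\le\tfrac18\big(1+\tfrac\tau{16}\big)\|g_j\| .$$

Since $g_j^T\dot y\le-\frac34\|g_j\|\|s\|$ and $\|\dot y\|\le\frac54\|s\|$, we obtain

$$P(z_{j+1})-P(z_j)\le\Big(-\frac34+\frac{45}{128}+\frac{297}{2048}\Big)\|g_j\|\|s\|\le-\frac14\|g_j\|\|s\|. \tag{3.7}$$

It follows that

$$\frac m4\rho_j\|s\|\le\frac{5\lambda}8(\rho_j^2-\rho_{j+1}^2)\le\frac{5\lambda}4\rho_j(\rho_j-\rho_{j+1}).$$

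Dividing by $\rho_j>0$ completes the induction.

Finally, (3.5) and (3.7) give

$$P(z_{j+1})\le P(z_j)-\frac{m^2}{4\lambda}\|v_j\|^2\le\Big(1-\frac{2m^2}{5\lambda^2}\Big)P(z_j).$$

Now (3.3) follows from (3.4)–(3.6) and $\|s\|\le\|v_j\|/4$, because $\frac53\cdot\frac{17}{16}<\frac{16}9$. ∎

Hypothesis (3.2) concerns $G$, whereas (1.2) concerns $F$. To connect them, we run the iteration on $G$ and use the fact that a continuous solver forces uniqueness of solutions.

**Lemma 3.4** Let $X\subseteq R^n$ be compact, let $G:X\to R^n$ be Lipschitz, and let $X$ contain the segment $[z,z']$. Suppose that for every $b$ near $G(z)$ there is a continuous map $\pi_b:[z,z']\to X$ with

$$G(\pi_b(\zeta))=b,\qquad\|\pi_b(\zeta)-\zeta\|\le c\,\|G(\zeta)-b\| .$$

Then $\|z-z'\|\le c\,\|G(z)-G(z')\|$.

**Proof** Extend $G$ to a Lipschitz map of $R^n$. The area formula [5] states that

$$\int_{R^n}\#\big(X\cap G^{-1}(b)\big)\,db=\int_X|\det G'|\,dx .$$

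The right side is finite, so $X\cap G^{-1}(b)$ is finite for almost every $b$. For such $b$ near $G(z)$, the continuous map $\pi_b$ is constant on the segment. Hence

$$\|z-z'\|\le c\,\|G(z)-b\|+c\,\|G(z')-b\| .$$

Let $b\to G(z)$ through these values. ∎

**Theorem 3.1** (Transposition) Let (1.2) and (3.1) hold on $D$ with $\delta\le\mu/8$. Then $G$ is $(M+\delta)$-Lipschitz on $D$, and

$$\|G(x)-G(y)\|\ge(\mu-\delta)\|x-y\|\quad\text{whenever }\ \bar{\mathbb B}(x,80\kappa\|x-y\|)\subseteq D. \tag{3.8}$$

In particular, if $D=R^n$ and $J^T-J=W$ almost everywhere, then $G$ satisfies (1.2) with the same constants as $F$.

**Proof** The upper bound follows from $\|G'-J^T\|\le\delta$ and the convexity of $D$. With $\lambda=5M$, both maps are therefore $(\lambda/4)$-Lipschitz.

Put $d=\|x-y\|>0$, $U=\mathbb B(x,5d)$ and $X=\bar{\mathbb B}(x,80\kappa d)$. Suppose that $\zeta\in U$ and $r=\|G(\zeta)-b\|<\frac52\lambda d$. Then $6r/\mu<75\kappa d$, so $\bar{\mathbb B}(\zeta,6r/\mu)\subseteq X$.

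Apply Lemma 3.3 to the pair $(G,-W)$, with $z_0=\zeta$ and $m=\mu$. The transposed map of this pair is $F$, so (3.2) holds by (1.2). The iterates converge to a point $\pi_b(\zeta)\in X$ with

$$G(\pi_b(\zeta))=b,\qquad\|\pi_b(\zeta)-\zeta\|\le\frac5\mu\|G(\zeta)-b\|. \tag{3.9}$$

Each iterate depends continuously on $\zeta$, and the convergence is uniform by (3.3). Thus $\pi_b$ is continuous.

Let $z,z'\in U$. Since $\|z-z'\|<10d$, the condition on $r$ holds on all of $[z,z']$ when $b$ is near $G(z)$. Lemma 3.4 gives

$$\|G(z)-G(z')\|\ge\frac\mu5\|z-z'\|\qquad(z,z'\in U).$$

It remains to improve the constant. By (3.9) with $\zeta=x$, the set $G(U)$ contains $V=\mathbb B(G(x),\mu d)$. So $G$ has a Lipschitz inverse $\Gamma:V\to U$. Outside a null set $Z$, the map $G$ is differentiable and

$$\sigma_{\min}(G')\ge\sigma_{\min}(J^T)-\delta\ge\mu-\delta .$$

The set $G(Z)$ is null, so the chain rule gives $\|\Gamma'\|\le1/(\mu-\delta)$ almost everywhere in $V$. As $V$ is convex, $\Gamma$ is Lipschitz with this constant. If $G(y)\in V$, then $\Gamma(G(y))=y$ and (3.8) follows. Otherwise $\|G(y)-G(x)\|\ge\mu d$, and (3.8) holds as well. ∎

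**Theorem 3.2** Let (1.2) and (3.1) hold on $D=\mathbb B(a,\Delta)$ with $\delta=\mu/9$. Suppose that $r=\|F(a)-b\|\le\mu\Delta/30$. Then (2.1), with $\lambda=5M$ and $z_0=a$, evaluates $F$ only in $D$ and converges to the unique solution of $F(z)=b$ in $D$. Moreover,

$$\|F(z_j)-b\|\le\frac43\,r\exp\Big(-\frac j{160\kappa^2}\Big). \tag{3.10}$$

**Proof** Put $m=8\mu/9$, so that $\delta=m/8$ and $6r/m<\Delta$. For $x$ and $v$ as in (3.2),

$$\|x-a\|+80\kappa\|v\|\le\Big(\frac{45}8+\frac{64}3\Big)\frac r\mu<\Delta .$$

Hence Theorem 3.1 gives (3.2), and Lemma 3.3 applies. Finally, $m^2/(5\lambda^2)=64/(10125\kappa^2)\ge1/(160\kappa^2)$. ∎

**Theorem 3.3** Let Assumption 3.1 hold. Then $F$ has exactly one zero $x^*$ in $\Omega$, and the iterates of Algorithm 1 satisfy $\|x_k-x^*\|\le\|F_k\|/\mu$. For $0<\varepsilon<\|F_0\|$, the algorithm stops after

$$O\big(1+h+\log(\|F_0\|/\varepsilon)\big)$$

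iterations, of which $O(1+h)$ are rejected. With (2.3), the total number of evaluations is bounded by (1.6).

**Proof** The residual norms do not increase. If $x_k\in\Omega$, then (1.2) and $\Delta_k\le30\|F_k\|/\mu$ give

$$\|x_k-x_l\|\le\frac{2\|F_l\|}\mu,\qquad\mathbb B(x_k,\Delta_k)\subseteq\mathbb B\Big(x_l,\frac{32\|F_l\|}\mu\Big)\qquad(l\le k). \tag{3.11}$$

Taking $l=0$ shows by induction that every trust region lies in $\Omega$.

Suppose that $\|K-W_k\|\le\mu/9$ throughout $\mathbb B(x_k,\Delta_k)$. Since $4/(3e)<\frac12$, Theorem 3.2 gives

$$\|F(z_N)\|\le\|b\|+\tfrac12Pred_k=\|F_k\|-\tfrac12Pred_k,$$

so iteration $k$ is successful. Define

$$\bar\Delta=\frac\mu{36L},\qquad\sigma=\frac{\mu\bar\Delta}{32},\qquad R_k=\min\Big\{\bar\Delta,\frac{30\|F_k\|}\mu\Big\},$$

with $\bar\Delta=\sigma=\infty$ if $L=0$. Call an iteration *fresh* if it directly follows a rejection. By (2.2) and (1.5), a fresh iteration with $\Delta_k\le\bar\Delta$ is successful.

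We claim that $\Delta_k\ge R_k/2$ at fresh iterations and $\Delta_k\ge R_k$ at all others. This holds for $k=0$. After a success,

$$\Delta_{k+1}\ge\min\{R_k,\,30\|F_{k+1}\|/\mu\}=R_{k+1}.$$

A rejected iteration either is not fresh or has $\Delta_k>\bar\Delta$. In both cases $\Delta_k\ge R_k$, and so $\Delta_{k+1}\ge R_{k+1}/2$. This proves the claim.

First consider the iterations with $\|F_k\|>\sigma$. They have $\Delta_k\ge15\sigma/\mu$, so each success lowers the residual by at least $\sigma/4$. Let $s$ and $u$ count the successes and rejections before such an iteration $k$. Then

$$s\le\frac{4\|F_0\|}\sigma,\qquad\frac{15\sigma}\mu\le\Delta_k\le2^{s-u}\Delta_0 .$$

Hence $u\le s+\log_2(2\|F_0\|/\sigma)$. Since $\|F_0\|/\sigma=1152h$, there are $O(1+h)$ such iterations.

Next consider the iterations with $\|F_k\|\le\sigma$. Suppose that one of them, say $l$, is rejected. By (3.11) and (2.2), on all later trust regions

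$$\|K-W_{l+1}\|\le\frac\mu{18}+\frac{64L\|F_l\|}{\mu}\le\frac\mu9 .$$

So no further rejection occurs. In this phase $\Delta_k\ge15\|F_k\|/\mu$, and every success gives $\|F_{k+1}\|\le\frac34\|F_k\|$.

This proves the iteration bounds. Each iteration uses at most $2N$ evaluations, and each rejection adds at most $38n^3\kappa$ by Lemma 3.1. This gives (1.6).

For $\varepsilon=0$, the algorithm either finds a zero or has $F_k\to0$. In the second case, (3.11) shows that $\{x_k\}$ converges to a zero in $\Omega$. Uniqueness and the error bound follow from (1.2). ∎

**Remark 1** Suppose that $F=H+S$, where $S$ is a Lipschitz gradient, $H'$ is $(L/2)$-Lipschitz, and $H$ can be evaluated separately. Let $A$ be the forward difference Jacobian of $H$ at $a$ with increment $\eta$. Then $\|A-H'(a)\|\le\sqrt nL\eta/4$, so $A^T-A$ is admissible. In this case $n^3\kappa$ in (1.6) is replaced by $n$.

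**Remark 2** A lower bound as in (1.2) is necessary for a result like Theorem 3.2. Suppose that an iteration depends continuously on its starting point and converges uniformly to a solution for all nearby starting points and targets. Suppose also that it travels at most a fixed multiple of the initial residual. Then Lemma 3.4 shows that a Lipschitz $F$ is locally bi-Lipschitz.

### B. Superlinear convergence

When $F$ is smooth near the root, Broyden's update accelerates the method without affecting its complexity bound.

**Algorithm 2** Run Algorithm 1, and insert the following *Broyden run* at every $n$th successful iteration, before $\Delta_{k+1}$ is set.

**Step 1** At $x=z_N$, form the forward difference Jacobian $B$ with increment $\|F(x)\|/\mu$.

**Step 2** If $B$ is nonsingular, put $d=-B^{-1}F(x)$. If $\|d\|\le2\|F(x)\|/\mu$, evaluate $F(x+d)$. If $\|F(x+d)\|\le\frac12\|F(x)\|$, update $B$ by (1.3), set $x:=x+d$, and repeat Step 2.

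**Step 3** As soon as one of these three tests fails, return $x$ as $x_{k+1}$.

The stopping test is applied at every accepted point.

**Assumption 3.2** $F$ has a Lipschitz continuous Jacobian in a neighborhood of $x^*$.

**Lemma 3.5** ([1]) Let Assumption 3.2 hold, let $J(x^*)$ be nonsingular, and let $0<t<1$. If the initial point and matrix are sufficiently close to $x^*$ and $J(x^*)$, then Broyden's method with unit steps is well defined, and each step multiplies the distance to $x^*$ by at most $t$.

**Theorem 3.4** Under Assumption 3.1, Algorithm 2 with (2.3) satisfies (1.6). If Assumption 3.2 also holds and $\varepsilon=0$, then its accepted points either reach $x^*$ or converge to it Q-superlinearly.

**Proof** By (3.11), all additional evaluations are made in $\Omega$. A Broyden run replaces $z_N$ by a point of $\Omega$ whose residual is no larger, so the proof of Theorem 3.3 still applies. Every accepted Broyden step halves the residual. The other evaluations in a run number at most $n+1$, which is at most two per successful iteration. Thus (1.6) holds.

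Now suppose that $x^*$ is never reached. If all runs were finite, there would be infinitely many, and their initial data would tend to $(x^*,J(x^*))$. Lemma 3.5 with $t=1/(2\kappa)$, together with (1.2), shows that a sufficiently late run never fails a test. This contradiction shows that some run is infinite.

Index this run by $j$, and put $E_j=B_j-J(x^*)$. From (1.3), in the Frobenius norm,

$$\|E_{j+1}\|_F^2=\|E_j\|_F^2-\frac{\|E_jd_j\|^2}{\|d_j\|^2}+\frac{\|F_{j+1}-F_j-J(x^*)d_j\|^2}{\|d_j\|^2}.$$

The errors $\|x_j-x^*\|$ decay geometrically, so the last terms are summable by Assumption 3.2. Hence $\|E_jd_j\|/\|d_j\|\to0$, which is the Dennis–Moré condition [3]. Since $F_j+B_jd_j=0$,

$$F_{j+1}=\big(F_{j+1}-F_j-J(x^*)d_j\big)-E_jd_j=o(\|d_j\|).$$

Together with $\|d_j\|\le2\kappa\|x_j-x^*\|$ and (1.2), this gives $\|x_{j+1}-x^*\|=o(\|x_j-x^*\|)$. ∎

## IV. Applications

### A. A system that is neither monotone nor semismooth

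Identify $R^2$ with the complex plane and write $x=\rho e^{i\theta}$. Let $\gamma=0.1$, and define

$$\psi(x)=\tfrac12\rho^2\cos(2\theta+\gamma\ln\rho),\qquad F(x)=\nabla\psi(x)+\tfrac i2x .$$

With $\Sigma(x)=\rho e^{-i(\theta+\gamma\ln\rho)}$, differentiation gives

$$F(x)=\Sigma(x)+\frac{i\gamma}4\Big(\rho e^{i(3\theta+\gamma\ln\rho)}-\Sigma(x)\Big)+\frac i2x .$$

The map $\Sigma$ is its own inverse and is $1.1$-Lipschitz. The other two terms have Lipschitz constants at most $0.105$ and $0.5$. So (1.2) and (1.5) hold on $R^2$ with $\mu=0.3$, $M=1.8$ and $L=0$. Algorithm 1 therefore converges from every starting point.

For a unit vector $v$, the quotient $F(tv)/t$ stays within $0.55$ of a point that winds around the unit circle infinitely often as $t\downarrow0$. Hence $F$ has no directional derivative at its root and is not semismooth there. The cluster points of the quotient lie in no closed half-plane bounded by a line through the origin. So Clarke's generalized Jacobian [2] at the root contains a singular matrix. For the same reason, no nonsingular matrix $C$ makes $CF$ monotone near the root.

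### B. Strongly regular generalized equations

Let $f:R^n\to R^n$ be continuously differentiable, and let $\varphi$ be closed, proper and convex. Consider

$$0\in T(u):=f(u)+\partial\varphi(u). \tag{4.1}$$

If $\varphi$ is the indicator of a closed convex set, this is a variational inequality. The map $T$ is *strongly regular* at a point $(\bar u,\bar w)$ of its graph if $T^{-1}$ has a single-valued Lipschitz localization around $(\bar w,\bar u)$; see [4, 17]. In that case there is $\nu>0$ such that

$$\|w-\tilde w\|\ge\nu\|u-\tilde u\| \tag{4.2}$$

for all nearby graph points $(u,w)$ and $(\tilde u,\tilde w)$. We multiply $f$ and $\varphi$ by a positive constant so that $\|f'\|\le1$ on the region considered, and we take $\nu\le1$. Then $1/\nu$ plays the role of a condition number.

The proximal map $p=(I+\partial\varphi)^{-1}$ is a nonexpansive gradient [12]. Define

$$F(x,y)=\big(f(x)-x+y,\ \ x-p(y)\big). \tag{4.3}$$

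To each $(x,y)$ we attach the following point of the graph of $T$:

$$u=p(y),\qquad w=f(u)+y-u. \tag{4.4}$$

If $F(x,y)=(\alpha,\beta)$, then

$$x=u+\beta,\qquad y=\alpha+x-f(x),\qquad w=\alpha+\beta+f(u)-f(x). \tag{4.5}$$

Conversely, every graph point $(u,w)$ satisfies $F(u,\,u+w-f(u))=(w,0)$.

**Lemma 4.1** Let $U\subseteq R^n$ and $D\subseteq R^{2n}$ be open and convex, with $x,p(y)\in U$ for all $(x,y)\in D$. Suppose that $\|f'\|\le1$ and $\|f'-A\|\le\nu/180$ on $U$. Suppose also that (4.2) holds for the graph points attached to $D$. Then (4.3) satisfies (1.2) and (3.1) on $D$ with

$$\mu=\nu/10,\qquad M=3,\qquad W=\operatorname{diag}(A^T-A,\,0),\qquad\delta=\mu/9 .$$

**Proof** The Jacobian is

$$J=\begin{pmatrix}f'(x)-I&I\\I&-p'(y)\end{pmatrix},$$

and $p'$ is symmetric almost everywhere. This gives the values of $M$ and $\delta$.

Put $\omega=\nu/180$ and $E=\|F(x,y)-F(\tilde x,\tilde y)\|$. The map $\xi\mapsto f(\xi)-A\xi$ is $\omega$-Lipschitz on $U$, and $\|A\|\le1+\omega$. So (4.2) and (4.5) yield

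$$\nu\|u-\tilde u\|\le\|\alpha-\tilde\alpha\|+(2+2\omega)\|\beta-\tilde\beta\|+2\omega\|u-\tilde u\| .$$

Hence $\|u-\tilde u\|\le3E/\nu$. By (4.5), we get $\|x-\tilde x\|\le4E/\nu$ and $\|y-\tilde y\|\le9E/\nu$. Since $4^2+9^2<10^2$, the lower bound follows. ∎

**Theorem 4.1** Let $T$ be strongly regular at $(u^*,0)$ and normalized as above, and let $\|A-f'(u^*)\|<\nu/180$. Apply (2.1) to (4.3), with $\lambda=15$, $b=0$ and $W=\operatorname{diag}(A^T-A,0)$. From every starting point sufficiently near $z^*=(u^*,u^*-f(u^*))$, the iterates converge to $z^*$ at the linear rate (3.10), with $\kappa=30/\nu$. Each step uses two values of $f$ and two values of $p$.

**Proof** By continuity, Lemma 4.1 applies on some ball $\mathbb B(z^*,2\Delta)$. If $z_0$ is near enough to $z^*$, then $\mathbb B(z_0,\Delta)$ lies in this ball and $\|F(z_0)\|\le\mu\Delta/30$. Apply Theorem 3.2. ∎

**Theorem 4.2** Suppose that $\|f'\|\le1$ on $R^n$, that $f'$ is $L$-Lipschitz, and that (4.2) holds on the whole graph of $T$. Let $\nu$ and $L$ be known. Given any graph point $(u_0,w_0)$ and $0<\varepsilon<\|w_0\|$, a graph point with $\|w\|\le\varepsilon$ can be found with

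$$O\Big(\big(n+\nu^{-2}\big)\Big(1+\frac{L\|w_0\|}{\nu^2}\Big)+\nu^{-2}\log\frac{\|w_0\|}\varepsilon\Big)$$

evaluations of $f$ and $p$.

**Proof** Put $\mu=\nu/10$ and $\bar\Delta=\nu/(540L)$, with $\bar\Delta=\infty$ if $L=0$. Maintain a forward difference Jacobian $A$ of $f$ whose error at its base point is at most $\nu/540$. Recompute it whenever the current $u$ is farther than $\bar\Delta$ from that point. Then $\|f'-A\|\le\nu/180$ on $\mathbb B(u,\bar\Delta)$.

At the current graph point $(u,w)$, set

$$a=(u,\,u+w-f(u)),\qquad\Delta=\min\{\bar\Delta,\,30\|w\|/\mu\},\qquad t=\frac{\mu\Delta}{30\|w\|}.$$

Since $p$ is nonexpansive, Lemma 4.1 applies on $\mathbb B(a,\Delta)$. Perform $2N$ steps of (2.1) from $a$ with $b=((1-t)w,0)$, where $N=\lceil160(30/\nu)^2\rceil$. Let $(u^+,w^+)$ be the graph point attached to the result. By (4.5) and (3.10),

$$\|w^+-(1-t)w\|\le\sqrt5\cdot\tfrac43e^{-2}\,t\|w\|\le\tfrac12t\|w\| .$$

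Thus $\|w^+\|\le\|w\|-\mu\Delta/60$.

There are $O(L\|w_0\|/\nu^2)$ such stages with $\Delta=\bar\Delta$, and every other stage halves $\|w\|$. Since $\|u^+-u\|\le\Delta$, the point $u$ travels at most $60\|w_0\|/\mu$ in total. So $A$ is computed $O(1+L\|w_0\|/\nu^2)$ times, at a cost of $n+1$ values of $f$ each. ∎

**Theorem 4.3** Let $A$ be a square matrix and $\bar y\in\partial\varphi(\bar u)$. Then $A+\partial\varphi$ is strongly regular at $(\bar u,A\bar u+\bar y)$ if and only if $A^T+\partial\varphi$ is strongly regular at $(\bar u,A^T\bar u+\bar y)$. Likewise, $(A+\partial\varphi)^{-1}$ is a single-valued Lipschitz map on $R^n$ if and only if $(A^T+\partial\varphi)^{-1}$ is.

**Proof** By symmetry it suffices to prove one direction. Scale $A$ and $\varphi$ so that $\|A\|\le1$, and take $f(x)=Ax$. By Lemma 4.1, the map (4.3) is bi-Lipschitz near $(\bar u,\bar u+\bar y)$. Its transposed map is

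$$G(x,y)=\big(A^Tx-x+y,\ \ x-p(y)\big).$$

By Theorem 3.1, $G$ is bi-Lipschitz near the same point. By invariance of domain, it has a Lipschitz local inverse there. Now $G(x,y)=(w,0)$ holds exactly when

$$w\in A^Tx+\partial\varphi(x)\quad\text{and}\quad y=x+w-A^Tx .$$

So the first component of $G^{-1}(w,0)$ is the required localization.

In the global case, the same argument shows that $G$ is bi-Lipschitz on $R^{2n}$. Its range is open and closed, so $G$ is onto, and the conclusion follows as before. ∎

## V. Conclusions

For bi-Lipschitz equations with known constants $\mu$ and $M$, Lipschitz continuity of $J^T-J$ is enough for a polynomial evaluation bound. The proof uses one iteration twice. Applied to the transposed map, it shows that this map is bi-Lipschitz, and that property in turn makes the iteration converge for the original map. The same argument yields explicit methods for strongly regular generalized equations without monotonicity or semismoothness.

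The results are theoretical, and no numerical experiments are reported. The constants have not been optimized, and we do not claim that the factors $\kappa^2$ and $n^3\kappa$ are best possible.
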